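# Information versus Doeblin Coefficient in a Gaussian Line Network: A Reverse Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subramanian, Vellambi and Land bounded the information passing through a cascade of Gaussian links by turning the peak power constraint into a lower bound on the Doeblin coefficient $\mu$ of each link. We ask how much of the power constraint this one number retains. With no constraint on power, a link of block length $N$ that carries $I$ nats is shown to satisfy $\log(1/\mu)\ge I+N\sinh(2I/N)$. Every capacity-achieving sequence of peak-power-limited codes attains both this bound and the earlier bound on $\mu$ in the exponent. At a fixed signal-to-noise ratio, replacing the power constraint by its rate-dependent consequence for $\mu$ leaves unchanged the capacity, the dispersion, the strong converse exponent, and the error exponent above the critical rate. We also prove a dimension-free inequality between the probabilities that the transmitted codeword is the nearest and the farthest one from the received point.

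## I. Introduction

A message relayed over many noisy links with a fixed block length is gradually forgotten. Niesen, Fragouli and Tuninetti [2] studied this effect for discrete channels, and Subramanian, Vellambi and Land [1] gave a non-asymptotic bound for Additive White Gaussian Noise (AWGN) links. The argument in [1] describes a link by its *Doeblin coefficient* $\mu$, the mass common to the output distributions of all the codewords. The power constraint is used only to bound $\mu$ from below, by way of the farthest-point Voronoi cells of the code. Polyanskiy and Wu [3] later improved the end-to-end bound using the Dobrushin coefficient. Doeblin coefficients have since been studied in their own right [4], [5].

This paper asks the opposite question. If all that is known about a code is the lower bound on $\mu$ from [1], how well can the code communicate? The bound might seem to say little, since $\mu$ depends only on the convex hull of the code, while decoding errors are caused by near neighbours. We show the following.

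1. The coefficient $\mu$ limits both the probability of correct decoding and the mutual information, at every block length and for codes of any power. These limits are asymptotically attained.
2. At a fixed signal-to-noise ratio, the lower bound on $\mu$ alone implies Shannon's sphere-packing exponent, the exact dispersion and the exact strong converse exponent.
3. Let $M\ge2$ distinct codewords be equally likely. If the one sent is the nearest to the output with probability $P_{\rm near}$ and the farthest with probability $P_{\rm far}$, then $\Phi^{-1}(P_{\rm near})+\Phi^{-1}(P_{\rm far})\le2\Phi^{-1}(1/M)$, where $\Phi$ is the standard normal distribution function.

The closest earlier upper bound on $\mu$ that we know is the multivariate Chernoff bound, which has the exact exponent for repeated observations of a fixed set of hypotheses [6]. As a bound in terms of information, it loses a factor of three in the exponent at low rates. The principle that the lower and upper tails of a convex Gaussian functional constrain each other appears, in dimension-free form, in the work of Paouris and Valettas [7] and Chen [8]. Our analytic tool is Borell's method of drifts [9], in the form given by Lehec [10] after Föllmer [11]. Dimension-dependent Gaussian Brunn–Minkowski inequalities for symmetric or centred convex sets appear in [12], [13]. The cells that arise here need be neither, so we prove a different one.

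Section II fixes notation and Section III describes the network. Section IV states and proves the results, and Section V compares them with earlier bounds. Three calculations are left to appendices.

## II. Notations and Definitions

Logarithms are natural and rates are in nats. The standard Gaussian measure on $\mathbb R^N$ is $\gamma$, its density is $\varphi$, and $L(A)\triangleq\log(1/\gamma(A))$. We write $O_P(a_N)$ for a random variable whose ratio to $a_N$ is bounded in probability.

**Definition 1.** A rate $R$ length $N$ *code* is a list $\mathscr C=(\mathbf c_1,\dots,\mathbf c_M)$ of $M=e^{NR}\ge2$ points of $\mathbb R^N$. It has *power at most $S$* if $\|\mathbf c_k\|^2\le NS$ for all $k$. No power constraint is assumed unless it is stated.

**Definition 2.** For a code $\mathscr C$, let
$$
\mu\triangleq\int\min_k\varphi(\mathbf y-\mathbf c_k)\,d\mathbf y,\qquad
\nu\triangleq\int\max_k\varphi(\mathbf y-\mathbf c_k)\,d\mathbf y,\qquad
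\varepsilon\triangleq1-\frac{\nu}{M}.
$$

These quantities are positive and continuous in the codewords. For equally likely messages and unit noise variance, $\varepsilon$ is the maximum-likelihood error probability. For distinct codewords, $P_{\rm near}=\nu/M$ and $P_{\rm far}=\mu/M$.

**Definition 3.** For $R,S>0$ and $\theta\in\mathbb R$, let
$$
C\triangleq\tfrac12\log(1+S),\qquad V\triangleq\frac{S(S+2)}{2(1+S)^2},\qquad
J_R(\theta)\triangleq\theta+\frac{\sinh\theta\,\sinh(\theta-R)}{\sinh R}.
$$
Define $\delta=\delta(R,S)>0$ by $4\sinh^2\delta=S(1-e^{-2R})$, and put
$$
E_{as}(R,S)\triangleq J_R(R+\delta)-R,\qquad E_L(R,S)\triangleq J_R(R-\delta).
$$

Since $S/2=(1+\coth R)\sinh^2\delta$, we also have
$$
E_{as}=\frac S2+\delta+\frac{1-e^{-2\delta}}2,\qquad
E_L=R+\frac S2-\delta-\frac{e^{2\delta}-1}2. \tag{1}
$$
Thus $E_{as}$ is the exponent computed in [1, Appendix C]. The function $E_L$ is Shannon's sphere-packing exponent [14] when $R<C$, and the strong converse exponent [15] when $R>C$.

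**Remark 1.** We have $J_R(R)=R$ and $J_R'(\theta)=2\sinh\theta\cosh(\theta-R)/\sinh R$, so $J_R$ is strictly increasing on $[0,\infty)$. Moreover,
$$
\frac{\sinh^2\delta}{\sinh^2R}=\frac{e^{2C}-1}{e^{2R}-1}. \tag{2}
$$
Hence $\delta-R$ has the sign of $C-R$, and $E_{as}(C,S)=C+\sinh2C$.

## III. Network Model

We use the network of [1] without its power constraint. Node $0$ holds a message $\hat W_0=W\in\{1,\dots,M\}$. For $1\le i\le n$, Node $i-1$ sends the codeword $\mathbf X_{i-1}$ with index $\hat W_{i-1}$ from a rate $R$ length $N$ code $\mathscr C_{i-1}$. Node $i$ receives $\mathbf Y_i$, which is $\mathbf X_{i-1}$ plus independent white Gaussian noise of variance $\sigma_i^2$. It then forms $\hat W_i$ by an arbitrary decision rule.

Let $\mu_i,\nu_i,\varepsilon_i$ be the quantities of Definition 2 for the scaled code $\mathscr C_{i-1}/\sigma_i$. Each conditional law of $\mathbf Y_i$ given $W$ is a mixture of the $M$ shifted Gaussians. So if $W$ is uniform, then $\Pr[\hat W_n=W]\le\nu_i/M$. A lower bound on any $\varepsilon_i$ is therefore a lower bound on the end-to-end error probability.

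The analysis in [1] has two steps. The first gives $\mathcal I(W;\hat W_n)\le NR\prod_i(1-\mu_i)$. The second shows that a code of length $N\ge2$ and power at most $S$ satisfies
$$
\mu\ge M\mathcal Q. \tag{3}
$$
Here $\mathcal Q$ is the probability that unit-variance noise moves a point $\mathbf c$ of norm $\sqrt{NS}$ into the circular cone with apex at the origin, axis through $-\mathbf c$, and Gaussian measure $1/M$. Appendix A shows that (3) implies
$$
\mu\ge e^{-NE_{as}(R,S)}. \tag{4}
$$

Call a code *$S$-admissible* if it satisfies (4). Let $\varepsilon^\circ(N,M,S)$ be the infimum of $\varepsilon$ over the $S$-admissible codes of length $N$ and size $M$.

Admissibility is strictly weaker than the power constraint. For example, a code whose convex hull is the segment $[-\mathbf c,\mathbf c]$ has $\mu=2\Phi(-\|\mathbf c\|)$. For large $N$ it is admissible at any fixed power below $2E_{as}$, and $2E_{as}>S$ by (1).

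## IV. The main results and analysis

The first theorem is non-asymptotic.

**Theorem 1.** (a) *For every rate $R$ length $N$ code and every $\alpha\in(0,R)$,*
$$
\frac{\log\nu-N\alpha}{\sinh(R-\alpha)}\le\frac{\log(1/\mu)-N\alpha}{\sinh(R+\alpha)}. \tag{5}
$$
(b) *For any codes, decision rules and message distribution in the line network, $I=\mathcal I(W;\hat W_n)$ satisfies*
$$
I+N\sinh\frac{2I}N\le\min_{1\le i\le n}\log\frac1{\mu_i}. \tag{6}
$$

At capacity, this bound meets (4).

**Corollary 1.** *Fix $S>0$. Every sequence of codes of power at most $S$ with $N\to\infty$, $R\to C$ and $\limsup\varepsilon<1$ satisfies*
$$
\frac1N\log\frac1\mu\to C+\sinh2C=E_{as}(C,S).
$$

The next theorem answers the question of Section I.

**Theorem 2.** *Fix $S>0$, write $\varepsilon^\circ=\varepsilon^\circ(N,M,S)$, and take all limits as $N\to\infty$.*

(i) *If $R>C$, then $1-\varepsilon^\circ\le e^{-NE_L(R,S)}$ for every $N$. If $R\to R_0\in(C,\infty)$, then $1-\varepsilon^\circ=e^{-NE_L(R_0,S)+o(N)}$.*

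(ii) *If $\log M=NC-x\sqrt{NV}+o(\sqrt N)$ for a fixed $x\in\mathbb R$, then $\varepsilon^\circ\to\Phi(-x)$.*

(iii) *If $R\to R_0\in(0,C)$, then $\varepsilon^\circ\ge e^{-NE_L(R_0,S)+o(N)}$. This exponent is exact when $R_0$ exceeds the critical rate $R_{cr}=\frac12\log\big(\frac12+\frac S4+\frac12\sqrt{1+S^2/4}\big)$.*

The last theorem does not involve the block length.

**Theorem 3.** *Every code with $M$ codewords satisfies*
$$
\Phi^{-1}(\nu/M)+\Phi^{-1}(\mu/M)\le2\,\Phi^{-1}(1/M), \tag{7}
$$
*with equality when $M=2$.*

We need three lemmas. Lemma 1 combines the nearest-point and farthest-point cells into a packing. Lemma 2 represents Gaussian measures of sets by drifts. Lemma 3 bounds the measure of the sets in the packing.

For distinct codewords, define
$$
A_k\triangleq\big\{\mathbf z:\ \langle\mathbf z,\mathbf c_j-\mathbf c_k\rangle<\tfrac12\|\mathbf c_j-\mathbf c_k\|^2\ \text{ for all }j\ne k\big\}.
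$$
Then $\mathbf c_k+A_k$ is the nearest-point Voronoi cell of $\mathbf c_k$, and $\nu=\sum_k\gamma(A_k)$.

**Lemma 1.** *Let the codewords be distinct, and let $(q_k)$ be a positive probability vector. There are a number $f\ge\mu$ and open convex sets $F_k$ with $\gamma(F_k)=fq_k$ such that the sets $A_k+F_k$ are pairwise disjoint.*

*Proof.* We tune the weights of a farthest-point diagram, as is done for power diagrams in [16]. Consider
$$
\Psi(\pi)=\int\min_k\pi_k\varphi(\mathbf y-\mathbf c_k)\,d\mathbf y\qquad\text{on}\qquad\Big\{\pi\ge0:\ \sum_kq_k\pi_k=1\Big\}.
$$
This function is continuous, vanishes when some $\pi_k=0$, and equals $\mu$ at $(1,\dots,1)$. It therefore attains a maximum $f\ge\mu$ at a positive $\pi$.

Let $\mathcal R_k$ be the set on which $k$ is the unique minimizer in the integrand, and put $F_k=\mathbf c_k-\mathcal R_k$. Ties occur only on hyperplanes, so $\Psi$ is differentiable at $\pi$ with $\partial_k\Psi=\gamma(F_k)$. The Lagrange condition gives $\gamma(F_k)=\lambda q_k$, and then $f=\sum_k\pi_k\gamma(F_k)=\lambda$.

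The set $F_k$ consists of those $\mathbf z$ for which
$$
\langle\mathbf z,\mathbf c_j-\mathbf c_k\rangle<-\tfrac12\|\mathbf c_j-\mathbf c_k\|^2+\log(\pi_j/\pi_k)\quad\text{for all }j\ne k.
$$
Adding the inequality that defines $A_k$ cancels the squared distance. Thus for $\mathbf x\in A_k+F_k$, the index $k$ is the unique maximizer of $j\mapsto\langle\mathbf x,\mathbf c_j\rangle-\log\pi_j$. This proves disjointness. ∎

Let $(B_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^N$, and let $G=B_1$. A *drift* is a progressively measurable process $u$ with $\mathbb E\int\|u_t\|^2dt<\infty$, where time integrals run over $[0,1]$. Put $U=\int u_t\,dt$. For $\theta\in\mathbb R$ and $\kappa=e^{2\theta}-1$, define
$$
\begin{aligned}
Z_\theta&\triangleq e^{-\theta}(G+\kappa U)=e^{-\theta}G+2\sinh\theta\;U,\\
\ell_\theta&\triangleq\kappa\int\langle u_t,dB_t\rangle+\frac{\kappa^2}2\int\|u_t\|^2dt-\frac\kappa2\|Z_\theta\|^2+N\theta.
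\end{aligned} \tag{8}
$$

The whole family $(\ell_\theta)$ is determined by three random variables:
$$
T\triangleq\int\langle u_t-B_t,dB_t\rangle,\qquad D\triangleq\int\|u_t-U\|^2dt,\qquad H\triangleq\|U-G\|^2.
$$
Indeed, $\int\|u_t\|^2dt=D+\|U\|^2$ and $\int\langle B_t,dB_t\rangle=\frac12(\|G\|^2-N)$. Expanding (8) therefore gives
$$
\ell_\theta-N\theta=\kappa\,(T-N/2)+2\sinh^2\theta\,(e^{2\theta}D+H).
$$
For $\theta\ne0$ and any $R>0$, this can be written as
$$
\frac{\ell_\theta-NJ_R(\theta)}{2\sinh^2\theta}=(1+\coth\theta)\,T+e^{2\theta}D+H-\frac N2(1+\coth R). \tag{9}
$$

**Lemma 2.** *Let $A\subseteq\mathbb R^N$ be a Borel set.*

(a) *For every drift and every $\theta$, we have $\mathbb E[e^{-\ell_\theta};Z_\theta\in A]\le\gamma(A)$.*

(b) *If $\theta>0$ and $\gamma(A)>0$, there is a drift for which $Z_\theta\in A$ and $\ell_\theta=L(A)$ almost surely. It satisfies $\mathbb E\int\|u_t\|^2dt\le c(\theta)(N+L(A))$, where $c$ is a continuous function of $\theta$ alone.*

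*Proof.* Let
$$
g(\mathbf x)=\mathbf 1_A(e^{-\theta}\mathbf x)\exp\big(\tfrac12(1-e^{-2\theta})\|\mathbf x\|^2-N\theta\big).
$$
A change of variables gives $\int g\,d\gamma=\gamma(A)$.

(a) The random variable being integrated equals
$$
g(G+\kappa U)\exp\Big(-\kappa\int\langle u_t,dB_t\rangle-\frac{\kappa^2}2\int\|u_t\|^2dt\Big).
$$
If $\int\|u_t\|^2dt$ is bounded, its mean is $\int g\,d\gamma$ by Girsanov's theorem. In general, stop the drift when this integral reaches $m$, let $m\to\infty$, and apply Fatou's lemma.

(b) Let $h=g/\gamma(A)$ and $h_t(\mathbf x)=\mathbb E\,h(\mathbf x+\sqrt{1-t}\,G)$. The function $h_t(\mathbf x)$ is finite, positive and smooth on $[0,1)\times\mathbb R^N$. Hence the equation
$$
d\Xi_t=dB_t+v_t\,dt,\qquad v_t=\nabla\log h_t(\Xi_t),\qquad\Xi_0=0
$$
has pathwise uniqueness. Föllmer's theorem [10, Theorem 2 with its proof, and Theorem 4] then gives a solution adapted to $B$ such that $\Xi_1$ has law $h\,d\gamma$ and
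$$
\log h(\Xi_1)=\int\langle v_t,dB_t\rangle+\frac12\int\|v_t\|^2dt,\qquad
\frac12\,\mathbb E\int\|v_t\|^2dt=\mathbb E\log h(\Xi_1).
$$

Take $u=v/\kappa$. Then $Z_\theta=e^{-\theta}\Xi_1$ has law $\gamma(\cdot\mid A)$, and
$$
\log h(\Xi_1)=L(A)+\tfrac\kappa2\|Z_\theta\|^2-N\theta.
$$
Substituting in (8) gives $\ell_\theta=L(A)$. By Jensen's inequality, $\exp(\mathbb E\|Z_\theta\|^2/4)\le2^{N/2}/\gamma(A)$. So $\mathbb E\|Z_\theta\|^2\le4L(A)+2N\log2$, which gives the bound on the drift. ∎

**Lemma 3.** *For nonempty open sets $A,F\subseteq\mathbb R^N$ and $0<\alpha<R$,*
$$
\frac{2\cosh\alpha}{\sinh R}\left[L\Big(\frac{A+F}{2\cosh\alpha}\Big)-NR\right]\le\frac{L(A)-N(R-\alpha)}{\sinh(R-\alpha)}+\frac{L(F)-N(R+\alpha)}{\sinh(R+\alpha)}.
$$

*Proof.* Put $\theta_\pm=R\pm\alpha$, $L_-=L(A)$, $L_+=L(F)$ and $L_0=L\big((A+F)/(2\cosh\alpha)\big)$. On the same Brownian motion, let $u^-$ and $u^+$ be the drifts of Lemma 2(b) for $(A,\theta_-)$ and $(F,\theta_+)$. Define
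$$
u=p_-u^-+p_+u^+,\qquad p_\pm=\frac{\sinh\theta_\pm}{2\cosh\alpha\,\sinh R},
$$
and note that $p_-+p_+=1$. Superscripts will indicate which drift is used.

By (8), $2\cosh\alpha\;Z_R=Z^-_{\theta_-}+Z^+_{\theta_+}\in A+F$. Lemma 2(a) and Jensen's inequality give $L_0\le\mathbb E\ell_R$.

By convexity, $H\le\sum_\pm p_\pm H^\pm$. By the Cauchy–Schwarz inequality,
$$
e^{2R}D\le\big(p_-e^{2\alpha}+p_+e^{-2\alpha}\big)\sum_\pm p_\pm e^{2\theta_\pm}D^\pm.
$$
The first factor equals $1-2\sinh^2\alpha\,(\coth R-1)$, which is at most $1$. The variables $T$ and $T^\pm$ have mean zero. Taking expectations in (9) for each of the three drifts, we obtain
$$
\frac{L_0-NR}{\sinh^2R}\le\sum_\pm p_\pm\frac{L_\pm-NJ_R(\theta_\pm)}{\sinh^2\theta_\pm}.
$$
Now multiply by $2\cosh\alpha\sinh R$. The two terms $(J_R(\theta_\pm)-\theta_\pm)/\sinh\theta_\pm=\pm\sinh\alpha/\sinh R$ cancel, and the lemma follows. ∎

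We can now prove the theorems.

*Proof of Theorem 1 and Corollary 1.* For part (a), we may assume by continuity that the codewords are distinct. Apply Lemma 1 with $q_k=\gamma(A_k)/\nu$, so that
$$
L(A_k)=\log(1/q_k)-\log\nu,\qquad L(F_k)\le\log(1/q_k)+\log(1/\mu).
$$
Let $\mathsf h=\sum_kq_k\log(1/q_k)\le NR$. The sets $(A_k+F_k)/(2\cosh\alpha)$ are disjoint, so Gibbs' inequality gives
$$
\sum_kq_kL\Big(\frac{A_k+F_k}{2\cosh\alpha}\Big)\ge\mathsf h.
$$
Average Lemma 3 over $k$ with weights $q_k$. This shows that the left side of (5) minus the right side is at most
$$
(\mathsf h-NR)\left[\frac1{\sinh(R-\alpha)}+\frac1{\sinh(R+\alpha)}-\frac{2\cosh\alpha}{\sinh R}\right].
$$
The first two terms in the bracket sum to $2\sinh R\cosh\alpha/(\sinh^2R-\sinh^2\alpha)$. The bracket is therefore positive, and (5) follows.

Next take $\alpha=R-N^{-1/2}$ in (5), and use $\log\nu=NR+\log(1-\varepsilon)$. If $R$ stays in a compact subset of $(0,\infty)$ and $\varepsilon$ stays bounded away from $1$, we get
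$$
\log(1/\mu)\ge N(R+\sinh2R)-O(\sqrt N). \tag{10}
$$
Together with (4), this proves Corollary 1.

For part (b), we may assume $I>0$. Fix a link $i$ and a number $r$ with $0<Nr<I$. By data processing, $Nr<\mathcal I(\mathbf X_{i-1};\mathbf Y_i)$. Apply the channel coding theorem to the Gaussian channel whose input alphabet is $\mathscr C=\mathscr C_{i-1}/\sigma_i$. It gives codes $\mathscr D_m\subseteq\mathscr C^m$ of length $mN$, with rate tending to $r$ and error probability tending to $0$.

Deleting codewords cannot decrease $\mu$, and $\mu$ is multiplicative over products. Hence $\mu(\mathscr D_m)\ge\mu(\mathscr C^m)=\mu_i^m$. Apply (10) to $\mathscr D_m$, divide by $m$, and let $m\to\infty$. This gives $\log(1/\mu_i)\ge N(r+\sinh2r)$. Finally, let $r\uparrow I/N$. ∎

*Proof of Theorem 2.* Codes of power at most $S$ are admissible for $N\ge2$, so achievability may be shown with them. They attain the exponent in (i) by Appendix B, and the exponent $E_L$ for $R_{cr}<R_0<C$ by [14]. For each fixed error probability $\epsilon\in(0,1)$, they attain $\log M=NC+\sqrt{NV}\,\Phi^{-1}(\epsilon)+o(\sqrt N)$ by [17], [18]. It remains to prove the converses.

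For (i), we have $\delta<R$ and may take $\alpha=\delta$ in (5). By (4), the right side is at most $N\sinh\delta/\sinh R$. Rearranging gives $\log(\nu/M)\le-NJ_R(R-\delta)$, as required.

For (ii) and (iii), take any sequence of admissible codes. After a small perturbation, the codewords are distinct, $\log(1/\mu)\le NE_{as}+1$, and $\varepsilon$ has grown by a factor of at most $1+1/N$. Lemma 1 with uniform $(q_k)$ gives sets $F_k$ with a common value
$$
\Lambda\triangleq L(F_k)\le NJ_R(R+\delta)+1.
$$

Let $\tau$ lie in a compact subset of $(0,\infty)$, and let $u^k$ be the drift of Lemma 2(b) for $(F_k,\tau)$. Use the drift $u=u^K$, where $K$ is a uniform index independent of $B$. Then $Z_\tau\in F_K$ and $\ell_\tau=\Lambda$. Also $\mathbb E\int\|u_t\|^2dt=O(N)$, so $T=O_P(\sqrt N)$.

For every $\theta$, we have $Z_\theta+Z_\tau=2\cosh\big(\frac{\tau-\theta}2\big)Z_{(\theta+\tau)/2}$. Apply Lemma 2(a) conditionally on $K$, and use the disjointness in Lemma 1. This gives two inequalities of meta-converse type [17]:
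$$
\mathbb E\big[e^{-\ell_\theta};Z_\theta\notin A_K\big]\le\varepsilon, \tag{11}
$$
$$
\mathbb E\big[e^{-\ell_{(\theta+\tau)/2}};Z_\theta\in A_K\big]\le e^{-NR}. \tag{12}
$$
For $\theta\ne0$, subtracting (9) at $\tau$ from (9) at $\theta$ gives
$$
\frac{\ell_\theta-NJ_R(\theta)}{2\sinh^2\theta}=\frac{\Lambda-NJ_R(\tau)}{2\sinh^2\tau}+(\coth\theta-\coth\tau)\,T-(e^{2\tau}-e^{2\theta})\,D. \tag{13}
$$

*Converse in (iii).* Fix $\eta\in(0,R_0)$, and take $\tau=R+\delta$ and $\theta=R-\delta-2\eta$. For large $N$ we have $\theta\le-2\eta$, and $(\theta+\tau)/2=R-\eta$ is bounded away from zero. Since $D\ge0$, equation (13) gives
$$
\ell_\theta\le NJ_R(\theta)+O_P(\sqrt N),\qquad\ell_{R-\eta}\le NJ_R(R-\eta)+O_P(\sqrt N).
$$
By Remark 1, $R-J_R(R-\eta)$ has a positive limit. So (12) forces $\Pr[Z_\theta\in A_K]\to0$. Then (11) gives $\varepsilon\ge e^{-NJ_R(\theta)-o(N)}$. Letting $\eta\downarrow0$ proves the claim.

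*Converse in (ii).* Take $\tau=2R$. Since $Z_0=G$, we have $\Pr[Z_0\in A_K]=1-\varepsilon$. So (12) with $\theta=0$ gives
$$
1-\varepsilon\le\Pr[\mathcal E]+1/N,\qquad\mathcal E\triangleq\{\ell_R>NR-\log N\}. \tag{14}
$$
Put $\omega=\frac12\coth C=\frac{S+2}{2S}$, and define
$$
\Delta=\frac{\Lambda-NJ_R(2R)}{2\sinh2R},\qquad
\bar\Delta=\frac{NJ_R(R+\delta)+1-NJ_R(2R)}{2\sinh2R}\ \ge\ \Delta.
$$
Taking logarithms in (2) gives $2\coth C\,(\delta-R)=(1+\coth C)(C-R)+O(1/N)$. Also $J_R'(2R)=2\sinh2R\coth R$. Therefore
$$
\bar\Delta=\frac{1+S}S\,N(C-R)+O(1)=x\sqrt{N\omega}+o(\sqrt N).
$$

Multiply (13) at $\theta=R$ by $\sinh2R$ to obtain
$$
\coth R\;(\ell_R-NR)=T+\Delta-\sinh2R\,(e^{4R}-e^{2R})\,D.
$$
Because $D\ge0$ and $\Delta\le\bar\Delta$, on $\mathcal E$ we have both
$$
T\ge-x\sqrt{N\omega}-o(\sqrt N)\qquad\text{and}\qquad D+|\Delta|=O(|T|+\sqrt N). \tag{15}
$$
Equation (9) at $\theta=2R$ then shows that $H=\frac N2(1+\coth R)+O(|T|+\sqrt N)$ on $\mathcal E$.

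Let $\Sigma=\int\|u_t-B_t\|^2dt$ be the quadratic variation of the martingale with final value $T$. With $U_t=\int_0^tu_s\,ds$, integration by parts gives
$$
\Sigma=D+H-\|G\|^2+\int\|B_t\|^2dt+2\int\langle U_t,dB_t\rangle=D+H-\frac N2+O_P(\sqrt N).
$$
It follows that $\Pr[\mathcal E,\ |\Sigma-N\omega|>N^{3/4}]\to0$.

By the Dambis–Dubins–Schwarz theorem, $T=\beta(\Sigma)$ for a standard real Brownian motion $\beta$, possibly on a larger probability space. Using (15),
$$
\Pr[\mathcal E]\le\Pr\Big[\max_{|s-N\omega|\le N^{3/4}}\beta(s)\ge-x\sqrt{N\omega}-o(\sqrt N)\Big]+o(1).
$$
The maximum equals $\beta(N\omega)+O_P(N^{3/8})$, so the right side tends to $\Phi(x)$. By (14), $\liminf\varepsilon\ge\Phi(-x)$. ∎

*Proof of Theorem 3.* We may again assume that the codewords are distinct. Ehrhard's inequality [19] states that, for convex sets $A$ and $F$ of positive measure,
$$
\Phi^{-1}\Big(\gamma\big(\tfrac{A+F}2\big)\Big)\ge\tfrac12\Phi^{-1}(\gamma(A))+\tfrac12\Phi^{-1}(\gamma(F)).
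$$
Put $a_k=\Phi^{-1}(\gamma(A_k))$, and let $x_1,\dots,x_M$ be any real numbers with $\sum_k\Phi(x_k)=1$. We claim that
$$
\mu\le\sum_k\Phi(2x_k-a_k). \tag{16}
$$
Suppose not. Lemma 1 with $q_k$ proportional to $\Phi(2x_k-a_k)$ then gives $\gamma(F_k)>\Phi(2x_k-a_k)$ for every $k$. By Ehrhard's inequality, the disjoint sets $(A_k+F_k)/2$ have measures exceeding $\Phi(x_k)$, which is impossible.

Appendix C chooses the $x_k$ so that the right side of (16) is at most $M\Phi\big(2\Phi^{-1}(1/M)-\Phi^{-1}(\nu/M)\big)$. This is (7). When $M=2$ we have $\mu+\nu=2$, so equality holds. ∎

## V. Discussion

We first compare (6) with the Chernoff bound. Let $\mathbf X$ be a random codeword carrying $Nr$ nats through unit-variance noise. Bounding the minimum of the densities by their weighted geometric mean gives $\log(1/\mu)\ge\frac12\mathbb E\|\mathbf X-\mathbb E\mathbf X\|^2$. The capacity formula then gives $\frac1N\log(1/\mu)\ge\frac12(e^{2r}-1)$. Theorem 1 replaces the right side by
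$$
r+\sinh2r=\tfrac12(e^{2r}-1)+r+\tfrac12(1-e^{-2r}).
$$
This is larger for every $r>0$, by a factor that tends to $3$ as $r\to0$.

No further gain in the exponent is possible. On a fixed number of equal links, a capacity-achieving code with maximum-likelihood decoding delivers $NC-o(N)$ nats. By Corollary 1, it meets (6) to within $o(N)$. In particular, (6) gives the dimension-free bound $\mu_i\le e^{-3I}$, and letting $S\to0$ shows that the constant $3$ is optimal.

Corollary 1 also shows that the exponent in the cone bound (3) cannot be improved at capacity by considering only codes that communicate well. Every capacity-achieving sequence attains it.

Theorem 3 is asymptotically tight for large $M$ as well. Let $m=-\Phi^{-1}(1/M)$, fix $x$, and take $M$ orthogonal codewords of norm $m+x$. The maximum of $M-1$ independent standard normal variables differs from $m$ by a quantity that tends to $0$ in probability. Hence $\nu/M\to\Phi(x)$ and $\mu/M\ge\frac12\Phi(-2m-x-o(1))$. The two sides of (7) therefore differ by $o(1)$.

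Below the critical rate, Theorem 2 gives only the sphere-packing bound. We do not know whether admissible codes can have a better error exponent than power-limited codes in that range.

## Appendix A. The cone bound implies admissibility

Let $\mathcal K$ be the cone in (3), and let $\mathbf Z$ have law $\gamma(\cdot\mid\mathcal K)$. Conditioning on a cone does not change the law of the norm. So $\mathbb E\|\mathbf Z\|^2=N$, and $\mathbf Z$ has differential entropy $\frac N2\log(2\pi e)-NR$. Since Gaussian vectors maximize entropy for a given variance,
$$
\|\mathbb E\mathbf Z\|^2\le N(1-e^{-2R}),\qquad\text{and hence}\qquad|\langle\mathbb E\mathbf Z,\mathbf c\rangle|\le2N\sinh\delta.
$$

The vector $e^{-\delta}\mathbf Z$ also lies in $\mathcal K$. Its relative entropy with respect to $\mathcal N(\mathbf c,I_N)$ is therefore at least $\log(1/\mathcal Q)$. Computing this relative entropy gives
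$$
\log\frac1{\mathcal Q}\le N\Big(R+\delta-\frac12\Big)+\frac12\mathbb E\|e^{-\delta}\mathbf Z-\mathbf c\|^2
\le N\Big(R+\delta+\frac S2+\frac{1-e^{-2\delta}}2\Big).
$$
By (1), this says that $M\mathcal Q\ge e^{-NE_{as}(R,S)}$.

## Appendix B. Random codes above capacity

The achievability in Theorem 2(i) is known [15], and we include a short proof. Draw the codewords independently and uniformly from the sphere of radius $\sqrt{NS}$. Then
$$
\mathbb E\nu=e^{-NS/2}\,\mathbb E\exp\big(\sqrt{NS}\,\|G\|\,\rho_N\big),
$$
where $\rho_N$ is the largest cosine of an angle between $G$ and a codeword. It is independent of $\|G\|$. A spherical cap with cosine threshold $t\in(0,1)$ has normalized area $(1-t^2)^{N/2}e^{o(N)}$, so $\rho_N\to\sqrt{1-e^{-2R_0}}$ in probability.

Let $\delta=\delta(R_0,S)$. The event $\|G\|\ge e^\delta\sqrt N$ has probability $\exp\big(-N(\frac{e^{2\delta}-1}2-\delta)+o(N)\big)$. Restricting the expectation to this event gives
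$$
\liminf\frac1N\log\mathbb E\nu\ge-\frac S2+\frac{e^{2\delta}-1}2+\delta=R_0-E_L(R_0,S).
$$
Some code does at least as well as the average.

## Appendix C. Choice of the levels in (16)

For $t\ge0$ and $a\in\mathbb R$, put
$$
w=\sqrt{a^2+3t},\qquad x_t(a)=\frac{2a-w}3.
$$

We first choose $t$. The cones $\mathcal N_k=\{\mathbf z:\langle\mathbf z,\mathbf c_j-\mathbf c_k\rangle\le0\text{ for all }j\}$ cover $\mathbb R^N$. Each lies in $A_k$ and in a half-space through the origin. Since $x_0(a)=\min(a,a/3)$,
$$
\sum_k\Phi(x_0(a_k))\ge\sum_k\min\{\gamma(A_k),\tfrac12\}\ge\sum_k\gamma(\mathcal N_k)\ge1.
$$
The sum $\sum_k\Phi(x_t(a_k))$ is continuous in $t$ and tends to $0$ as $t\to\infty$. Fix $t$ so that it equals $1$, and use the levels $x_t(a_k)$ in (16).

Let $\lambda=2e^{-t/2}$ and $g_a(x)=\Phi(2x-a)-\lambda\Phi(x)$. The derivative $g_a'(x)$ has the sign of $w^2-(3x-2a)^2$. So $x_t(a)$ is a stationary point of $g_a$ and minimizes it on $(-\infty,2a/3]$. For $\Gamma(a)=g_a(x_t(a))$, it follows that
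$$
\frac{\Gamma'(a)}{\Phi'(a)}=-\frac{\Phi'(2x_t(a)-a)}{\Phi'(a)}=-\exp\Big(\frac{(a+w)^2}9-t\Big).
$$
The quantity $a+w$ is nonnegative and nondecreasing in $a$. Hence $\Gamma\circ\Phi^{-1}$ is concave on $(0,1)$.

Let $\bar a=\Phi^{-1}(\nu/M)$ and $\bar x=\Phi^{-1}(1/M)$. Since $\nu\ge1$ and $M\ge2$, we have $\bar x\le\min(0,\bar a)\le2\bar a/3$. Jensen's inequality and the minimizing property now give
$$
\sum_k\Phi(2x_t(a_k)-a_k)=\sum_k\Gamma(a_k)+\lambda\le M\Gamma(\bar a)+\lambda\le Mg_{\bar a}(\bar x)+\lambda=M\Phi(2\bar x-\bar a),
$$
which is the bound used in the proof of Theorem 3.
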